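# HOW MUCH OF FINE-TUNING CAN A LINEAR HEAD INHERIT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradual withdrawal trains a small task module while a fine-tuned backbone is moved back to its pretrained weights. Its success has been attributed to finding a better basin. We ask what it achieves when there is only one basin, because the module is just the linear head. With more features than examples, the path still changes what is learned, and we determine the change exactly. A teacher that strongly amplifies the target direction halves the head's classification error on isotropic test features, and no schedule does better with that teacher. With a teacher obtained by actual fine-tuning on a sparse task, withdrawal can reach vanishing error from $n\gg\log d$ examples, while distillation, abrupt return, and every head in the span of the training features stay at chance until $n$ is nearly linear in $d$. Finally, we find the capacity of the method. Amplifying updates of rank $k\le n$ can deliver every interpolant whose squared norm is less than $k+1$ times the minimum, and none above that level. For isotropic data, full inheritance therefore has a sharp threshold at $(k+1)n=d$.

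## 1 INTRODUCTION

A pretrained backbone is often shared across tasks, each of which stores only a prompt and a classifier. Anonymous (2026) improve such models by *gradual withdrawal*: they fine-tune the backbone, then train the task parameters while the fine-tuning update is scaled down to zero. The result beats direct training, distillation, an abrupt return, and a shuffled path, even when the teacher is a poor predictor.

Their analysis assumes a positive definite Hessian along a branch of solutions, so the path matters by choosing a basin. On this account, it could not affect the limit of a convex problem. However, task modules often have more parameters than training constraints. The Hessian is then singular, and one basin contains many solutions with different test errors. This leads to our question: *How much of fine-tuning can be inherited inside a single basin?*

We answer it for the smallest instance of the method, a linear head with no prompt tokens. Direct training keeps this head in the span of the pretrained training features. Withdrawal moves it out of that span, and further training at the endpoint cannot undo the move.

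We give three results. First, we solve withdrawal in closed form when the teacher amplifies a subspace, which yields an exact halving law. Second, we prove a sample complexity separation for the whole pipeline, fine-tuning included, and show that the mechanism persists under cross-entropy. Third, we characterize the heads that rank-$k$ amplifying teachers can deliver, with the sharp constant.

## 2 RELATED WORK

**Curricula.** Exaggerating relevant features and then restoring them is known as fading. Weinshall & Amir (2020) prove speedups from curricula for convex losses. Saglietti et al. (2022) observe that a regularized convex learner trained to convergence forgets its curriculum, and restore a benefit by adding a penalty that couples the stages. Nonconvex networks are known to benefit from curricula and progressive distillation (Abbe et al., 2023; Sarao Mannelli et al., 2024; Panigrahi et al., 2024). Nakkiran (2020) gives a convex example where learning-rate annealing helps under early stopping. Our separation uses a convex loss, one fixed sample, no penalty, and training to convergence.

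**Sequential Projections.** The closest work is Evron et al. (2022), who treat continual linear regression as a product of projections. They use slowly rotating tasks to keep the iterate far from a common solution, which causes forgetting. Evron et al. (2023) treat classification. The same rotation is behind our Theorem 1, and is classical as adiabatic transport (Kato, 1950), Zeno dragging (Aharonov & Vardi, 1980), and the sweeping process (Moreau, 1977). What is new here is its exact statistical effect along a withdrawal path, and a sharp capacity bound that needs no common solution.

**Feature Learning.** Rotation-invariant learners need linearly many examples for sparse targets (Ng, 2004), while diagonal networks in the rich regime minimize the $\ell_1$ norm (Woodworth et al., 2020). We use the latter fact to identify the teacher, and measure how much of its advantage survives the removal of its weights.

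## 3 PRELIMINARIES

**Model and path.** Let $X\in\mathbb R^{n\times d}$ hold the pretrained features of the training set, with rank $n<d$, and let $y\ne0$ hold the labels. Fine-tuning replaces a feature vector $x$ by $(I+\Delta)x$. The update is *amplifying*, meaning symmetric with $\Delta\succeq0$. At level $\alpha\in[0,1]$, put

$$G(\alpha)=I+\alpha\Delta,\qquad A(\alpha)=XG(\alpha),\qquad \mathcal A(\alpha)=\{w:A(\alpha)w=y\}.$$

Except in Section 5.2, the loss is $\frac12\|A(\alpha)w-y\|^2$. The deployed predictor is $x\mapsto\langle w,x\rangle$. Since a deployed head can express the teacher, every gap below is an attainment gap in the sense of Anonymous (2026).

**Runs.** A *run* starts from $w=0$ and makes one update at each of the levels $\alpha_0,\dots,\alpha_T=0$. An update is either a gradient step of size at most $\|A(\alpha_t)\|^{-2}$ or an *exact fit*. An exact fit runs gradient descent to convergence, and so projects the head orthogonally onto $\mathcal A(\alpha_t)$. The last update is always an exact fit. A run is *monotone* if its levels never increase.

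Direct training uses the single level $0$ and returns $u=X^+y$. Abrupt return makes exact fits at $1$ and $0$. Gradual withdrawal returns $w_\Delta=w(0)$, where

$$w(1)=A(1)^+y,\qquad w'=-A^+A'w. \tag{1}$$

Appendix A shows that (1) is the limit of a warm-up followed by one update per level on a fine grid.

**Test error.** For a target $\beta^\star$ and $x\sim N(0,\Sigma)$, let $\operatorname{err}(w)$ be the probability that $\langle w,x\rangle$ and $\langle\beta^\star,x\rangle$ differ in sign. It equals $\angle(\Sigma^{1/2}w,\Sigma^{1/2}\beta^\star)/\pi$.

## 4 AN EXACT LAW

### 4.1 WITHDRAWING AN AMPLIFIED SUBSPACE

Let $\Delta$ be $M>0$ times the orthogonal projector onto a $k$-dimensional subspace $S$. Split $X=(X_S,X_\perp)$ and $w=(w_S,w_\perp)$ accordingly. Assume that $X_S$ has rank $k$ and that $K=X_\perp X_\perp^\top$ is invertible. Define

$$Q=X_S^\top K^{-1}X_S,\qquad \beta=Q^{-1}X_S^\top K^{-1}y. \tag{2}$$

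If $y=X\beta^\star$ with $\beta^\star\in S$, then $\beta=\beta^\star$. Choose an orthonormal basis of $S$ in which $Q=\operatorname{diag}(q_j)$, and set

$$\varphi_j(\alpha)=\arctan\big(\sqrt{q_j}\,(1+\alpha M)\big),\qquad h_j(\alpha)=\sin^2\varphi_j(\alpha).$$

A model trained and evaluated only at level $\alpha$ recovers the fraction $h_j(\alpha)$ of $\beta_j$.

**Theorem 1 (geometric mean law).** *Exact fits at any levels $\alpha_0,\dots,\alpha_T=0$ return a head whose coordinates in $S$ are*

$$w_j=\beta_j\sqrt{h_j(\alpha_0)\,h_j(0)}\ \prod_{t=1}^T\cos\big(\varphi_j(\alpha_t)-\varphi_j(\alpha_{t-1})\big). \tag{3}$$

*In particular, gradual withdrawal returns $w_j=\beta_j\sqrt{h_j(1)h_j(0)}$.*

Equation (3) also evaluates the matched controls (Table 1). Distillation on the training set equals direct training, because an interpolating teacher outputs $y$.

Table 1: **Fraction of a coefficient in the deployed head.** The index $j$ is omitted.

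| Method | Fraction | As $M\to\infty$ |
|---|---|---|
| Direct training or distillation | $h(0)$ | $h(0)$ |
| Abrupt return | $\sqrt{h(0)h(1)}\cos(\varphi(1)-\varphi(0))$ | $h(0)$ |
| Shuffled uniform grid, $T\to\infty$ | $0$ | $0$ |
| **Gradual withdrawal** | $\sqrt{h(0)h(1)}$ | $\sqrt{h(0)}$ |

Few stages are needed. For $k=1$, taking $T$ equal steps in $\varphi$ keeps at least a fraction $1-\pi^2/(8T)$ of the gradual value, whatever $n$, $d$, and $M$ are.

### 4.2 WHY ORDER MATTERS WITHOUT BASINS

The head $p=(0,X_\perp^\top K^{-1}y)$ memorizes the labels without using $S$, so it lies in every $\mathcal A(\alpha)$. As $\alpha$ falls, the solution set rotates about $p$. A slow rotation preserves the head's distance from $p$, whereas a jump shortens it.

After warm-up with a strong teacher that fits the labels through $S$, the head is almost zero, at distance $\|p\|$ from $p$. When examples are scarce, the endpoint must memorize, so $w_\perp$ ends close to $p_\perp$. *The preserved distance must then lie along the directions that the teacher amplified.*

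**Corollary 1 (halving law).** *Let $y=X\beta^\star$, where $\beta^\star$ is a unit vector outside the row space of $X$, and let $\Delta=M\beta^\star\beta^{\star\top}$. As $M\to\infty$, $w_\Delta$ converges to a head that bisects the angle between $u$ and $\beta^\star$. Hence, for $\Sigma=I$,*

$$\lim_{M\to\infty}\operatorname{err}(w_\Delta)=\tfrac12\operatorname{err}(u).$$

*No run, in any order and with any $M$, has smaller error.*

**A poor predictor can be a perfect guide.** The bisection holds for any interpolant that the teacher amplifies, since the proof never uses that it is the target. Suppose $\vartheta=\angle(u,\beta^\star)<\pi/4$, and take the interpolant on the ray from $u$ through $\beta^\star$ at angle $2\vartheta$ from $u$. This teacher has the same error as direct training. Its student is exactly $\beta^\star$.

## 5 WHAT CAN BE INHERITED

### 5.1 A TEACHER OBTAINED BY FINE-TUNING

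Let the features be independent centered Gaussians, with variance $\lambda\ge1$ on an unknown set $S$ of $k$ channels and variance one elsewhere. Let $y=X\beta^\star$, where $\beta^\star$ is a unit vector with support $S$.

The backbone's weights are channel gains $\theta$, initially all one. Fine-tuning runs gradient flow on $\frac12\|X(\theta\odot v)-y\|^2$ over $\theta$ and its own head $v$, initially zero. The backbone's learning rate is $\Gamma^2$ times the head's. We discard $v$ and withdraw $\Delta_\Gamma=\operatorname{diag}(\theta(\infty)-\mathbf 1)$. No stage is told $S$, and all stages use the same $n$ examples.

**Theorem 2 (end-to-end separation).** *Fix $k$, and let $d\to\infty$ with $n/\log d\to\infty$ and $\limsup n/d<1$. The variance $\lambda$ may depend on $d$. Put $q=\lambda n/(d-n)$. With probability tending to one, $w_\infty=\lim_{\Gamma\to\infty}w_{\Delta_\Gamma}$ exists, and*

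$$\operatorname{err}(w_\infty)=\frac1\pi\arctan\frac{\sqrt{1+q}-\sqrt q}{\sqrt\lambda}+o_P(1). \tag{4}$$

*In the same limit, direct training, distillation, and abrupt return all give $u$, and*

$$\operatorname{err}(u)=\frac1\pi\arctan\frac1{\sqrt{\lambda q}}+o_P(1). \tag{5}$$

*Up to $o_P(1)$, no nonzero head in the row space of $X$ improves on (5), and no limit point as $\Gamma\to\infty$ of outputs of monotone runs improves on (4).*

For $\lambda=1$, (4) is half of (5) at every ratio $n/d$. If also $n=o(d)$, accuracy rises from 50% to 75%. *If $\lambda\to\infty$ and $\lambda^2n=o(d)$, accuracy rises from 50% to 100%.* The row-space bound covers every loss on the frozen training outputs, with any weight decay or stopping time, when gradient descent starts at zero.

### 5.2 CROSS-ENTROPY

Cross-entropy has no minimizer on separable data, so there is no solution set to follow. Nevertheless, the same conservation law holds to leading order.

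Let $x_i\sim N(0,I+(\lambda-1)\beta^\star\beta^{\star\top})$, with $\|\beta^\star\|=1$ and $\lambda\ge1$ fixed. Let $y_i=\operatorname{sign}\langle\beta^\star,x_i\rangle$ and $\Delta=M\beta^\star\beta^{\star\top}$. Run gradient flow from zero, for time $T$, on

$$\sum_i\log\big(1+e^{-y_i\langle w,G(\alpha(t/T))x_i\rangle}\big).$$

The schedule $\alpha:[0,1]\to[0,1]$ is any fixed Lipschitz function that equals $1$ near the start and $0$ near the end. This includes the three-phase cosine schedule of Anonymous (2026).

**Theorem 3 (cross-entropy).** *Let $T\to\infty$, then $M\to\infty$, then $d\to\infty$ with $n^2=o(d)$. Whether the inner limits are upper or lower limits, the error of gradual withdrawal tends in probability to $\pi^{-1}\arctan\lambda^{-1/2}$. The errors of direct training, and of an abrupt return at a fixed fraction of training, tend to $1/2$.*

### 5.3 THE BEST POSSIBLE TEACHER

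Halving is optimal for a teacher that amplifies the target. An update with several well-separated scales can do more, by moving the head once at each scale.

**Theorem 4 (capacity of withdrawal).** *Fix any $X$ and $y$ as in Section 3. Let $k\ge1$ and $\kappa=\min(k,n)$.*

*(i) Every monotone run with an amplifying update of rank at most $k$ returns a head with*

$$\|w\|^2\le(\kappa+1)\|u\|^2. \tag{6}$$

*(ii) Every solution of $Xw=y$ that satisfies (6) strictly equals $w_\Delta$ for some amplifying $\Delta$ of rank at most $k$.*

*(iii) Replace the path by any $A(\alpha)=X+\alpha D$ with $\operatorname{rank}D\le k$ whose Gram matrix $AA^\top$ is nondecreasing in $\alpha$, in the semidefinite order. Then every monotone run satisfies $\|w-u\|\le(1+2\sqrt\kappa)\|u\|$.*

**Corollary 2 (threshold for full inheritance).** *Let $X$ have independent standard Gaussian entries, and let $y=X\beta^\star$ for any fixed unit vector. Then $h=\|u\|^2=(1+o_P(1))n/d$ as $n\to\infty$. Over amplifying updates of rank at most $k$,*

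$$\inf_\Delta\|w_\Delta-\beta^\star\|=\big(\sqrt{1-h}-\sqrt{\kappa h}\big)_+ .$$

*For fixed $\varepsilon>0$, with probability tending to one, some such update gives $w_\Delta=\beta^\star$ if $(\kappa+1)n\ge(1+\varepsilon)d$, and none does if $(\kappa+1)n\le(1-\varepsilon)d$.*

In this sense, *each unit of withdrawn rank is worth one more training set*. With unrestricted rank, the threshold is $n\sim\sqrt d$. By part (iii), if $\kappa n=o(d)$, the whole larger class of paths returns $\|w\|=o_P(1)$. Its squared error is then asymptotically that of the zero predictor, even if the teacher knows the target.

## 6 CONCLUSION

Gradual withdrawal does not need several basins to help. Within one convex solution set, it can halve the error or reduce sample complexity from nearly linear to nearly logarithmic, and its reach is set by the rank of the update.

These results concern a linear head, a straight feature path, and plain gradient methods. They do not show that this mechanism dominates for deep prompts trained with AdamW, where shuffling was also reported to help somewhat. Theorems 2 and 3 use iterated limits. Only Theorem 2 trains its teacher, and the extremal updates in Theorem 4 are built from the desired head.

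# Technical Appendices

We write $\|z\|_Q^2=z^\top Qz$. Constants $C$ may depend on the data. Statements using $o_P$ or $O_P$ concern the outer limit in $n$ and $d$.

## A TRACKING A MOVING SOLUTION SET

Let $w_t$ be the head after the update at level $\alpha_t$.

**Lemma 1 (moving reference).** *For any points $\gamma_t\in\mathcal A(\alpha_t)$,*

$$\|w_t-\gamma_t\|\le\|\gamma_0\|+\sum_{i=1}^t\|\gamma_i-\gamma_{i-1}\|.$$

*Proof.* The update at level $\alpha_t$ is nonexpansive and fixes $\gamma_t$. Thus $\|w_0-\gamma_0\|\le\|\gamma_0\|$, and $\|w_t-\gamma_t\|\le\|w_{t-1}-\gamma_{t-1}\|+\|\gamma_t-\gamma_{t-1}\|$. □

**Lemma 2 (the gradual limit).** *The flow of (1) maps the sets $\mathcal A(\alpha)$ isometrically onto one another. Suppose a run makes an exact fit at level $1$ and then follows a decreasing grid of mesh $\delta$, using exact fits or gradient steps of a fixed size $0<\eta\le\min_\alpha\|A(\alpha)\|^{-2}$. Then $w_t=w(\alpha_t)+O(\delta)$, uniformly in $t$.*

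*Proof.* If $z'=-A^+A'z$, then $(Az)'=0$. If also $Az=0$, then $z'\in\operatorname{row}A$ is orthogonal to $z$, so $\|z\|$ is constant. Applying this to differences of solutions proves the first claim.

Put $\delta_t=\alpha_{t-1}-\alpha_t$, $e_t=w_t-w(\alpha_t)$, and $r_t=A(\alpha_t)e_t$. The iterates are bounded by Lemma 1. Since $A$ has full row rank, $\|r_t\|\le\rho(\|r_{t-1}\|+C\delta_t)$ for some $\rho<1$. As $r_0=0$, the row-space component of $e_t$ is $O(\delta)$.

For the kernel component, take a unit solution $z$ with $Az=0$ and write $z_t=z(\alpha_t)$. Then

$$\langle e_t,z_t\rangle-\langle e_{t-1},z_{t-1}\rangle=\langle e_t-e_{t-1},z_t\rangle+\langle e_{t-1},z_t-z_{t-1}\rangle .$$

The first term is $O(\delta_t^2)$, because the update and $w'(\alpha_t)$ are both orthogonal to $z_t$. The second is $O(\delta\delta_t)$, because $z'\in\operatorname{row}A$. Summing gives $\langle e_t,z_t\rangle=O(\delta)$, uniformly in $z$. □

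## B THE GEOMETRIC MEAN AND HALVING LAWS

**Proof of Theorem 1.** Every update keeps $w_\perp$ in $\operatorname{row}X_\perp$. After an exact fit with gain $g=1+\alpha M$, therefore,

$$w_\perp=X_\perp^\top K^{-1}(y-gX_Sw_S). \tag{7}$$

The first fit minimizes $\|w\|^2=\|w_S\|^2+\|\beta-gw_S\|_Q^2+\text{const}$. It gives $w_j=q_jg\beta_j/(1+q_jg^2)$, that is, $gw_j=h_j(\alpha_0)\beta_j$. Define $a_j=w_j\sqrt{1+q_jg^2}$, using the current gain. After the first fit, $a_j=\sqrt{q_j}\,\beta_j\sin\varphi_j(\alpha_0)$.

Now let $\tilde w$ be the previous head and $\tilde g$ its gain. By (7), the next fit minimizes $\|w_S-\tilde w_S\|^2+\|gw_S-\tilde g\tilde w_S\|_Q^2$. Hence $(1+q_jg^2)w_j=(1+q_jg\tilde g)\tilde w_j$, and

$$a_j=\tilde a_j\,\frac{1+q_jg\tilde g}{\sqrt{(1+q_jg^2)(1+q_j\tilde g^2)}}=\tilde a_j\cos(\varphi_j-\tilde\varphi_j).$$

At the endpoint $w_j=a_j/\sqrt{1+q_j}$, which gives (3). On a decreasing grid of vanishing mesh the product tends to one, and Lemma 2 identifies the limit with $w_\Delta$. □

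For the shuffled row of Table 1, count the transitions from a level below $1/3$ to a level above $2/3$. Their number has mean $T/9+O(1)$ and variance $O(T)$. Each contributes a factor bounded away from one, so the product tends to zero in probability.

**Proof of Corollary 1.** Here $k=1$, and $K$ is invertible because $\beta^\star\notin\operatorname{row}X$. Write $q=Q=\|p\|^2$ and $h=q/(1+q)$. By (7), every run ends at $t\beta^\star+(1-t)p$ for some $t$. For $t<1$, its angle to $\beta^\star$ has cotangent $t/((1-t)\sqrt q)$, which increases with $t$.

Direct training has $t=h$, so its angle $\vartheta$ satisfies $\cot\vartheta=\sqrt q$. Withdrawal has $t\to\sqrt h$, so its limiting angle has tangent

$$\sqrt{1+q}-\sqrt q=\csc\vartheta-\cot\vartheta=\tan(\vartheta/2).$$

Finally, Lemma 1 with the constant reference $p$ gives $\|w-p\|\le\|p\|$ for every run. This reads $t^2(1+q)\le q$, so $t\le\sqrt h$. □

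## C PROOF OF THE END-TO-END SEPARATION

Use $K$, $Q$, and $p$ from Section 4, with $S$ the span of the relevant channels. Then $\beta=\beta^\star$.

**Step 1: random matrices.** Each diagonal entry of $K^{-1}$ has law $1/\chi^2_{d-k-n+1}$, so $\operatorname{tr}K^{-1}=(1+o_P(1))n/(d-n)$. Since $\limsup n/d<1$, the condition number of $K$ is $O_P(1)$. Given $K$, the matrix $Q$ has mean $\lambda(\operatorname{tr}K^{-1})I$, and each entry has variance at most $2\lambda^2\operatorname{tr}K^{-2}=O_P(q^2/n)$. Thus

$$Q=q(I+E),\qquad \|E\|=o_P(1). \tag{8}$$

The vector $\nu=X_S(X_S^\top X_S)^{-1}\operatorname{sign}\beta$ is independent of $X_\perp$ and has $\|\nu\|^2=O_P(1/n)$. Hence $\|X_\perp^\top\nu\|_\infty<1$ with probability tending to one. This is the certificate of Fuchs (2004): every interpolant $b$ has $\|b\|_1\ge\langle X^\top\nu,b\rangle=\|\beta^\star\|_1$, with equality only if $b_\perp=0$ and so $b=\beta^\star$. We work on this event, intersected with $\|E\|\le1/2$.

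**Step 2: the teacher.** This step follows Woodworth et al. (2020). Let $r$ be the fine-tuning residual, and let $\dot c=-X^\top r$ with $c(0)=0$. Entrywise, the flow is solved by

$$\theta=\cosh(\Gamma c),\qquad v=\Gamma^{-1}\sinh(\Gamma c),\qquad b=\theta\odot v=(2\Gamma)^{-1}\sinh(2\Gamma c).$$

In particular $\theta\ge1$, so the update is amplifying. Since $\dot r=-X\operatorname{diag}(\cosh2\Gamma c)X^\top r$, the residual decays exponentially and $c$ converges in $\operatorname{row}X$.

The limit $b_\Gamma$ therefore satisfies the optimality conditions for minimizing $\sum_j\psi_\Gamma(b_j)$ over interpolants, where

$$\psi_\Gamma(t)=\frac1{\log\Gamma}\int_0^t\operatorname{arsinh}(2\Gamma s)\,ds.$$

These convex functions converge locally uniformly to $|t|$, and the $\ell_1$ minimizer is unique. Thus $b_\Gamma\to\beta^\star$. From $2\theta^2=1+\sqrt{1+4\Gamma^2b^2}$, we obtain

$$\Delta_\Gamma/\sqrt\Gamma\to\bar\Delta=\operatorname{diag}\big(|\beta^\star_j|^{1/2}\big).$$

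**Step 3: passing to the limiting teacher.** Put $s=\alpha\sqrt\Gamma$ and $G_\Gamma(s)=I+s\Delta_\Gamma/\sqrt\Gamma$, and fix $s_0>0$. The reference $\gamma(s)=G_\Gamma(s)^{-1}\beta^\star$ is feasible. As $s$ falls, its coordinates keep their signs and grow in absolute value. By Lemmas 1 and 2, the withdrawal curve at $s_0$ has norm at most $2\|\gamma(s_0)\|_1\le C/s_0$ for large $\Gamma$.

The curve defining $w_{s_0\bar\Delta}$ also starts with norm at most $C/s_0$. On $[0,s_0]$, $G_\Gamma$ converges in $C^1$ to $I+s\bar\Delta$. Continuous dependence and the isometry in Lemma 2 give

$$\limsup_{\Gamma\to\infty}\|w_{\Delta_\Gamma}-w_{s_0\bar\Delta}\|\le2C/s_0.$$

So $w_\infty$ exists and equals $\lim_{s_0\to\infty}w_{s_0\bar\Delta}$.

The warm-up head has norm at most $\|\gamma(\sqrt\Gamma)\|\to0$, so abrupt return converges to $u$. Distillation gives $u$ because the teacher interpolates.

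**Step 4: unequal gains.** Let $G(s)$ now be the restriction of $I+s\bar\Delta$ to $S$. The velocity in (1) is the smallest one that preserves interpolation. By the analogue of (7), it minimizes $\|w_S'\|^2+\|(Gw_S)'\|_Q^2$, so

$$(I+GQG)w_S'=-GQG'w_S. \tag{9}$$

Introduce the diagonal matrices $Z=\sqrt q\,G$, $N=(I+Z^2)^{1/2}$, and $Y=ZN^{-1}$, and put $a=Nw_S$. By (8), equation (9) becomes

$$(I+YEY)Nw_S'=-Y(I+E)Z'N^{-1}a.$$

Using $N'=YZ'$ and $Y'=N^{-3}Z'$, we get

$$(I+YEY)a'=\big[Y+YEY^2-Y(I+E)\big]Z'N^{-1}a=-YEY'a.$$

The $k$ diagonal entries of $Y$ are monotone and lie in $[0,1]$. Hence $\|a'\|\le2\|E\|\|Y'\|\|a\|$ and $\int\|Y'\|\le k$. Gronwall's inequality gives

$$\|a(0)-a(s_0)\|\le(e^{2k\|E\|}-1)\|a(s_0)\|.$$

At $s_0$, warm-up gives $Gw_S=(G^{-2}+Q)^{-1}Q\beta$, so $a(s_0)\to\sqrt q\,\beta$ as $s_0\to\infty$. At the endpoint, $a(0)=\sqrt{1+q}\,w_S$. With $h=q/(1+q)$, we conclude that

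$$(w_\infty)_S=\sqrt h\,(\beta+o_P(1)). \tag{10}$$

**Step 5: errors.** The error of $w$ is the angle between $(w_S,w_\perp/\sqrt\lambda)$ and $(\beta,0)$, divided by $\pi$. Every interpolant satisfies

$$\|w_\perp\|\ge\|\beta-w_S\|_Q, \tag{11}$$

with equality if $w_\perp\in\operatorname{row}X_\perp$, as holds for $w_\infty$ and $u$. Since $q/\lambda=O(1)$, equations (8), (10), and (11) show that the angle of $w_\infty$ has tangent $\sqrt{q/\lambda}\,(1-\sqrt h)/\sqrt h+o_P(1)$. This is (4).

For direct training,

$$u_S=(I+Q)^{-1}Q\beta=h(\beta+o_P(1)),\qquad \beta-u_S=(I+Q)^{-1}\beta=(1-h)(\beta+o_P(1)),$$

which gives (5). Every $w\in\operatorname{row}X$ has $\|w_S\|\le\|Q\|^{1/2}\|w_\perp\|$, which gives the matching lower bound.

**Step 6: optimality.** For a monotone run, apply Lemma 1 with reference $\gamma(s)$ while $s>s_0$, and $G_\Gamma(s)^{-1}p$ afterwards. This gives

$$\|w-p\|\le2\|\gamma(s_0)\|_1+\|p\|+\|p-G_\Gamma(s_0)^{-1}p\|_1.$$

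Let $\Gamma\to\infty$ and then $s_0\to\infty$. Since $\bar\Delta p=0$, every limit point is an interpolant with $\|w-p\|\le\|p\|=\|\beta\|_Q$.

Also $X_\perp(w_\perp-p_\perp)=-X_Sw_S$, so $\|w-p\|^2\ge\|w_S\|^2+\|w_S\|_Q^2$. Hence $\|w_S\|\le(1+o_P(1))\sqrt h$. By (11),

$$\|w_\perp\|\ge(1-o_P(1))\sqrt q\,\big(1-(1+o_P(1))\sqrt h\big).$$

These two bounds show that the error is at least (4), up to $o_P(1)$. □

## D PROOF FOR CROSS-ENTROPY

Write $y_ix_i=c_i\beta^\star+\xi_i$, with $c_i>0$ and $\xi_i\perp\beta^\star$. The $\xi_i$ are independent standard Gaussians in $d-1$ dimensions. Their Gram matrix is $K=d(I+E)$ with $\|E\|=O_P(\sqrt{n/d})$, so

$$\epsilon=\max_i\sum_j|E_{ij}|\le\sqrt n\,\|E\|=o_P(1).$$

Assume $\epsilon<1/2$. Let $p\in\operatorname{span}(\xi_i)$ satisfy $\langle p,\xi_i\rangle=1$ for all $i$. Then $\|p\|^2=(1+o_P(1))n/d$.

Put $\Lambda=\log T$ and $g=1+\alpha M$. The head is $w=a\beta^\star+\sum_i\nu_i\xi_i$, with margins $m_i=gc_ia+(K\nu)_i$. With $\ell_i=(1+e^{m_i})^{-1}$, the flow is

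$$\dot\nu_i=\ell_i,\qquad \dot a=g\sum_ic_i\ell_i .$$

In Steps 1–3, the data and $M$ are fixed and $T\to\infty$.

**Step 1: coefficients.** Let $\nu^*=\max_i\nu_i(T)$. Since $m_i\ge d\nu_i-d\epsilon\nu^*$, we have $\dot\nu_i\le1/T$ once $\nu_i\ge\Lambda/d+\epsilon\nu^*$. Therefore

$$(1-\epsilon)\nu^*\le\Lambda/d+1. \tag{12}$$

It follows that $a$ and $\|w\|$ are $O(\Lambda)$ throughout.

**Step 2: margins.** Let $L$ be the loss and $\ell=\sum_i\ell_i$. Then $\ell\ge1-e^{-L}\ge\frac12\min(L,1)$. Since $\langle\dot w,p\rangle=\ell$,

$$\dot L\le-\ell^2/\|p\|^2+C\Lambda|\dot g|\,\ell .$$

A constant-level phase of length proportional to $T$ therefore takes $L=O(\Lambda)$ down to $O(1/T)$. All three methods thus end with $m_i\ge\Lambda-O(1)$.

For gradual withdrawal, $|\dot g|=O(1/T)$, so the same inequality keeps $L=O(\Lambda/T)$ after warm-up. From then on, $m_i\ge\Lambda-\log\Lambda-O(1)$.

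**Step 3: conservation.** We always have $\ell_i(m_i-\Lambda)\le1/T$. During warm-up, the head $w^\circ=\Lambda\beta^\star/((1+M)\min_ic_i)$ has all margins at least $\Lambda$. Hence $\frac d{dt}\frac12\|w-w^\circ\|^2\le n/T$, and warm-up ends with $\|w\|\le2\|w^\circ\|+\sqrt{2n}$.

Afterwards, we use

$$\frac d{dt}\,\frac12\|w-\Lambda p\|^2=\sum_i\ell_i(m_i-\Lambda).$$

For gradual withdrawal, the integral of the right side is at most $n$. By Step 2 and (12), it is at least $-O(\Lambda\log\Lambda)$. Both bounds are $o(\Lambda^2)$.

Let $W=\bar a\beta^\star+W_\perp$ be any limit point of $w(T)/\Lambda$, as $T\to\infty$ and then $M\to\infty$. Since $\|w^\circ\|/\Lambda\to0$ in this limit,

$$\bar a^2+\|W_\perp-p\|^2=\|p\|^2,\qquad \bar a\ge0. \tag{13}$$

For direct training and abrupt return, the contribution of any warm-up vanishes in the same limit, and $g=1$ afterwards. So (12) gives $0\le\bar a\le\sum_ic_i/((1-\epsilon)d)=O_P(n/d)$.

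**Step 4: the endpoint.** In all three cases, $\bar a=O_P(\sqrt{n/d})$. By Step 2 and (12), the numbers $U_i=\langle W_\perp,\xi_i\rangle$ satisfy

$$1-c_i\bar a\le U_i\le\frac{1+\epsilon}{1-\epsilon}.$$

Hence

$$\|W_\perp-p\|^2=\|U-\mathbf 1\|_{K^{-1}}^2\le\frac2d\Big(\bar a^2\sum_ic_i^2+16n\epsilon^2\Big)=o_P(n/d).$$

Thus $\|W_\perp\|=(1+o_P(1))\|p\|$. The ratio $\bar a/\|W_\perp\|$ tends to one for gradual withdrawal, by (13), and to zero for the controls. The error is $\pi^{-1}\operatorname{arccot}(\sqrt\lambda\,\bar a/\|W_\perp\|)$, which proves Theorem 3. □

## E PROOF OF THE CAPACITY THEOREM

**Part (i).** Let $\Pi$ project onto the range of $\Delta^{1/2}X^\top$. Replacing $\Delta$ by $\Delta^{1/2}\Pi\Delta^{1/2}$ leaves $X\Delta$, and hence the run, unchanged. We may therefore assume that $\operatorname{rank}\Delta\le\kappa$.

Split any interpolant as $b=\sum_jb_j$ along the at most $\kappa+1$ eigenspaces of $\Delta$, with eigenvalues $s_j\ge0$. The reference

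$$\gamma(\alpha)=\sum_j(1+\alpha s_j)^{-1}b_j$$

lies in $\mathcal A(\alpha)$. Along a monotone run, each coefficient is nonnegative, nondecreasing, and ends at one. Lemma 1 gives

$$\|w-b\|\le\sum_j\|b_j\|\le\sqrt{\kappa+1}\,\|b\|.$$

Choose $b=u-(w-u)/\kappa$, and put $\zeta=\|w-u\|$. Since $w-u\perp u$,

$$(1+1/\kappa)^2\zeta^2\le(\kappa+1)\big(\|u\|^2+\zeta^2/\kappa^2\big).$$

This simplifies to $\zeta^2\le\kappa\|u\|^2$, which is (6).

**Part (ii).** Fix a unit vector $e\in\ker X$. Choose orthonormal $f_0,\dots,f_{\kappa-1}\in\operatorname{row}X$ with $u=-\|u\|\kappa^{-1/2}\sum_{j<\kappa}f_j$, and put $f_\kappa=e$.

As $\delta\to0$, the direction of $\sum_{j=0}^\kappa\delta^{\kappa-j}f_j$ tends to $e$. Rotate that direction onto $e$ by a rotation of $\operatorname{span}(f_j)$ that tends to the identity. The images $e_j$ of the $f_j$ are orthonormal and satisfy

$$e\propto\sum_{j=0}^\kappa\delta^{\kappa-j}e_j,\qquad u_j:=\langle u,e_j\rangle\to\begin{cases}-\|u\|/\sqrt\kappa,&j<\kappa,\\0,&j=\kappa.\end{cases}$$

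Take the rank-$\kappa$ update

$$\Delta=\sum_{j=1}^\kappa\delta^{-3j}e_je_j^\top.$$

The space $\operatorname{row}X\oplus\mathbb Re$ is invariant under $G(\alpha)$ and contains the withdrawal curve. Within it, $\ker A(\alpha)$ is spanned by $z=G^{-1}e/\|G^{-1}e\|$. Write $w=G^{-1}u+\tau z$, so that $w_\Delta=u+\tau(0)e$.

The conditions $w(1)\perp z(1)$ and $w'\perp z$ give $\tau(1)=-\langle G(1)^{-1}u,z(1)\rangle$ and $\tau'=-\langle(G^{-1}u)',z\rangle$. With $\rho_j=(1+\alpha\delta^{-3j})^{-1}$ and $z_j=\langle z,e_j\rangle$, it follows that

$$\tau(0)=-\langle G(1)^{-1}u,z(1)\rangle-\sum_{j=1}^\kappa u_j\int_{\rho_j(1)}^1z_j\,d\rho_j . \tag{14}$$

The coordinates of $z$ are proportional to $\delta^{\kappa-i}\rho_i$, where $\rho_0=1$. At $\alpha=1$ these have order $\delta^{\kappa+2i}$. Thus $z(1)-e_0\to0$, and the first term of (14) is $-u_0+o(1)$.

Now fix $j\ge1$ and a value $\rho_j\in(0,1)$, so that $\alpha$ is a constant multiple of $\delta^{3j}$. Relative to coordinate $j$, coordinate $i$ has order $\delta^{j-i}$ if $i<j$, and order $\delta^{2(i-j)}$ if $i>j$. Hence $z_j\to1$. By dominated convergence, each integral in (14) tends to one. Therefore

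$$\tau(0)=-\sum_{j=0}^\kappa u_j+o(1)\to\sqrt\kappa\,\|u\|.$$

For $t\in[0,1]$, the head $w_{t\Delta}$ moves continuously on the line $u+\mathbb Re$ and equals $u$ at $t=0$. So every $u+\zeta e$ with $0\le\zeta<\sqrt\kappa\|u\|$ is attained exactly.

**Part (iii).** Monotonicity of the Gram matrix gives $XD^\top+DX^\top\succeq0$. Lemma 1 needs only a feasible reference, and multiplying $X,D,y$ on the left by $(XX^\top)^{-1/2}$ preserves the solution sets. In constructing the reference, we may thus assume $XX^\top=I$ and $\|y\|=\|u\|$.

Let $B=DX^\top$. It has rank at most $\kappa$ and satisfies $B+B^\top\succeq0$. Put $c(\alpha)=(I+\alpha B)^{-1}y$. Then $X^\top c(\alpha)\in\mathcal A(\alpha)$ and $\|c(\alpha)\|\le\|y\|$, so Lemma 1 gives

$$\|w-u\|\le\|u\|+\int_0^1\|c'\|\,d\alpha.$$

We use Sz.-Nagy's dilation theorem: every strongly continuous contraction semigroup on a Hilbert space is the compression of a strongly continuous unitary group on a larger Hilbert space (Sz.-Nagy & Foias, 1970, Chapter I, §8). Apply it to $e^{-tB}$, and use $(I+\alpha B)^{-1}=\int_0^\infty e^{-t}e^{-\alpha tB}dt$. The spectral theorem then gives, for each vector $z$, a complex measure $\mu$ with

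$$\langle c(\alpha),z\rangle=\int_{\mathbb R}\frac{\mu(d\omega)}{1+i\alpha\omega},\qquad |\mu|(\mathbb R)\le\|y\|\|z\|.$$

Each curve $\alpha\mapsto(1+i\alpha\omega)^{-1}$, $\alpha\ge0$, has length at most $\pi/2$. Hence

$$\int_0^1|\langle c',z\rangle|\,d\alpha\le\frac\pi2\|u\|\|z\|.$$

We recover length by averaging projections, as in Spijker (1991). Since $c'\in\operatorname{range}B$, take $z$ standard Gaussian in that range. Then $\mathbb E|\langle c',z\rangle|=\sqrt{2/\pi}\,\|c'\|$ and $\mathbb E\|z\|\le\sqrt\kappa$, so

$$\int_0^1\|c'\|\,d\alpha\le(\pi/2)^{3/2}\sqrt\kappa\,\|u\|\le2\sqrt\kappa\,\|u\|.\qquad\square$$

**Proof of Corollary 2.** The head $u$ is the projection of $\beta^\star$ onto a uniformly random $n$-dimensional subspace. Thus $h$ has law $\operatorname{Beta}(n/2,(d-n)/2)$, with mean $n/d$ and relative variance at most $2/n$. By parts (i) and (ii) and Lemma 2, the heads $w_\Delta$ contain the open ball of radius $\sqrt{\kappa h}$ about $u$ in $\mathcal A(0)$, and lie in its closure. The target belongs to $\mathcal A(0)$ and is at distance $\sqrt{1-h}$ from $u$. Both claims follow. □
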